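# Traffic Equilibria with Unbounded Demand: Sharp Existence Thresholds and ∃ℝ-Completeness for the Cobb–Douglas Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aashtiani and Magnanti proved that a congested network has an equilibrium when its delays are positive and continuous and its demands are continuous and bounded. They motivated an extension of this theorem by Cobb–Douglas demand, but a positive cross elasticity violates the hypothesis of the extension too. We determine how far existence extends to that model.

Let $\alpha_i$ be the direct elasticity of origin-destination pair $i$, and $\beta_i$ the sum of its cross elasticities. Consider networks with additive, continuous delays that grow at most as the $q$-th power of flow, and with path times bounded away from zero. All such networks have an equilibrium if and only if $\beta_i-\min\{\alpha_i,\sigma\}<1/q$ for every $i$. Here $\sigma=0$ for arbitrary link interactions, $\sigma=1$ for monotone delays, and $\sigma=\infty$ for separable delays. For every fixed set of rational elasticities that violates the separable condition and has all $\alpha_i>0$, deciding whether an exact equilibrium exists is complete for the existential theory of the reals. This holds on acyclic networks with separable BPR delays of exponent $q$. For $q\ge2$ it also holds for two-mode linear demand with a positive floor, however small the positive cross effect.

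## 1. Introduction

A system with feedback need not have a state of rest. A circuit that contains an amplifier can run away, and an economy can lack market-clearing prices. In transportation, feedback arises when modes compete for travelers and share streets. Automobiles slow the buses, slower buses generate automobile trips, and those trips slow the buses further. A model of this process makes a prediction only if the process can stop somewhere.

Aashtiani and Magnanti [1] showed by Brouwer's theorem that it can whenever demand is bounded. They then considered the Cobb–Douglas model, in which automobile demand is proportional to $u_j^\beta/u_i^\alpha$ for automobile time $u_i$ and bus time $u_j$. To accommodate it, their Theorem 5.6 asks for bounded demand only where all travel times are at least some $\epsilon$. That theorem removes the singularity at $u_i=0$. When $\beta>0$, however, demand is also unbounded as $u_j$ grows, so the theorem does not cover the example.

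In this paper we find the exact conditions under which the example has an equilibrium on every network. For delays that grow at most as the $q$-th power of flow, they are as follows.

| Delays | Existence on every network if and only if, for all $i$ |
|---|---|
| arbitrary interactions | $\beta_i<1/q$ |
| monotone | $\beta_i-\min\{\alpha_i,1\}<1/q$ |
| separable | $\beta_i-\alpha_i<1/q$ |

Thus monotonicity, which [1] needs only for uniqueness, matters for existence once demand is unbounded. It allows the direct elasticity to offset the cross elasticities, but by at most one unit.

Beyond these thresholds one might hope for a criterion that inspects the particular network. Our main result is a lower bound on the difficulty of any such criterion. Fix rational elasticities with all $\alpha_i>0$. As soon as the last condition in the table fails, even by equality, deciding existence for separable BPR delays is as hard as deciding whether an arbitrary system of polynomial equations has a real solution. The question is therefore NP-hard, and it has no short certificates unless $\mathrm{NP}=\exists\mathbb R$. This bound concerns exact equilibria and data written in binary. We make no claim about approximate equilibria.

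The existence results come from an a priori bound on the longest travel time. For the lower bound, we build networks that reproduce a prescribed complementarity problem up to third-order errors, and then work at a scale where those errors do not matter.

## 2. Background

Beckmann, McGuire and Winsten [6] treated separable delays and demands by convex programming. For demands that depend upon the travel times of other pairs, Asmuth [4] and Aashtiani and Magnanti [1] used fixed point methods, and Dafermos [8] used variational inequalities with monotonicity assumptions. Facchinei and Pang [9] present the later theory. The general existence theorems known to us obtain compactness from a bound on demand or from a monotonicity or coercivity condition on it. Cobb–Douglas demand with cross elasticities is unbounded and in general not monotone.

Hardness results for Wardrop equilibria have concerned models in which a solution is guaranteed. Klimm and Warode [11], for instance, showed that finding one is PPAD-hard when user classes have different affine delays. We know of no earlier $\exists\mathbb R$-hardness result for traffic equilibrium with separable delays.

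There are related results for exchange economies. Garg, Mehta, Vazirani and Yazdanbod [10] showed that existence of an equilibrium with Leontief utilities is $\exists\mathbb R$-complete. Chen, Paparas and Yannakakis [7] derived PPAD-hardness from a single non-monotone market, much as we derive hardness from a single demand law.

Our reduction borrows several devices. Travelers who choose between one shared route and a private alternative appear in the threshold games of Ackermann, Röglin and Vöcking [2]. Ahmadi and Zhang [3] encode quadratic equations as critical points of a cubic. Replacing generic parameters by repeated squares is a standard method, used for example by Koiran [12]. Miltzow and Schmiermann [13] use Taylor expansions at a doubly exponentially small scale to prove $\exists\mathbb R$-hardness.

## 3. Traffic Equilibrium Model

A network has arcs $A$ and origin-destination (O-D) pairs $I$. Pair $i$ has a nonempty set $P_i$ of simple paths. Path flows $h\ge0$ induce arc flows $v$. The arc delays $t_a(v)$ are continuous and nonnegative on $\mathbb R^A_+$, and the path times $T_p=\sum_{a\in p}t_a(v)$ are bounded below by some $\epsilon>0$. The demands $D_i(u)$ are continuous and positive for $u>0$. An equilibrium is a solution $(h,u)$ of

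$$T_p\ge u_i,\qquad h_p(T_p-u_i)=0,\qquad \sum_{p\in P_i}h_p=D_i(u)\qquad(p\in P_i,\ i\in I).\tag{3.1}$$

Since demands are positive, $u_i$ is the shortest travel time of pair $i$.

We distinguish three classes of delays by an index $\sigma$:

- $\sigma=0$: no further restriction.
- $\sigma=1$: $t$ is *monotone*, that is, $(t(v)-t(v'))\cdot(v-v')\ge0$ for all $v,v'$.
- $\sigma=\infty$: $t$ is *separable*, that is, each $t_a$ depends only upon $v_a$.

Throughout, $q$ is a positive integer. Let $G(s)$ be the largest value of any $t_a$ on $[0,s]^A$. The delays have *growth $q$* if $G(s)=O((1+s)^q)$. The usual example is the Bureau of Public Roads (BPR) form $t_a=t_a^0+c_av_a^q$, with $t_a^0,c_a\ge0$.

Demand is *Cobb–Douglas* if

$$D_i(u)=s_i\,u_i^{-\alpha_i}\prod_{j\ne i}u_j^{\beta_{ij}},\qquad s_i>0,\quad\alpha_i,\beta_{ij}\ge0.\tag{3.2}$$

We write $\beta_i=\sum_{j\ne i}\beta_{ij}$.

To discuss complexity, we fix the behavior of travelers and let the network vary. A *demand law* is a continuous map $\varphi$ of the positive orthant of $\mathbb R^k$ into itself. A *market* is a list of $k$ O-D pairs, such as the modes serving one trip. The demand of its $i$-th pair is a positive scale constant times $\varphi_i$, evaluated at the travel times of that market.

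**DEFINITION 3.1:** An instance of $\mathrm{EXIST}(\varphi,q)$ is a network with rational BPR delays of exponent $q$, whose O-D pairs are partitioned into markets with rational scale constants. All paths joining an O-D pair are available, and each has positive free-flow time. The question is whether (3.1) has a solution.

## 4. Existence

A long travel time must be caused by heavy traffic. The three classes differ in whose traffic can be responsible. Under arbitrary interactions it can be anyone's. Under separable delays it must belong to pairs that are themselves slow. Under monotone delays each pair counts in proportion to its own travel time.

To express this, let $\omega_0(x)=1$ and $\omega_1(x)=x$, and let $\omega_\infty(x)$ be $1$ for $x\ge1/|A|$ and $0$ otherwise. Put

$$M(u)=\max_i u_i,\qquad \Lambda_\sigma(u,d)=\sum_i\omega_\sigma\big(u_i/M(u)\big)\,d_i .$$

**PROPOSITION 4.1:** *If the delays are of class $\sigma$, then every equilibrium, with travel times $u$ and demands $d$, satisfies*

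$$M(u)\le2|A|\,G\big(2\Lambda_\sigma(u,d)\big).$$

**PROOF:** Write $M$ and $\Lambda$ for these quantities, and note that $M\le\sum_at_a(v)$. If $\sigma=0$, every arc flow is at most $\Lambda$, so $M\le|A|G(\Lambda)$.

If $\sigma=\infty$, choose an arc with $t_a\ge M/|A|$. Every pair that uses it has $u_i\ge M/|A|$. Hence $v_a\le\Lambda$, and again $M\le|A|G(\Lambda)$.

If $\sigma=1$, let $w$ be the vector with all components equal to $2\Lambda$. At equilibrium, $t(v)\cdot v=u\cdot d=M\Lambda$. Monotonicity and $t(w)\cdot v\ge0$ give

$$2\Lambda M\le t(v)\cdot w\le t(v)\cdot v+t(w)\cdot w\le M\Lambda+2\Lambda|A|G(2\Lambda).\qquad\square$$

**THEOREM 4.1:** (Existence) *Let the delays be of class $\sigma$. Suppose there is an $M_0\ge\epsilon$ such that $2|A|G(2\Lambda_\sigma(u,D(u)))<M(u)$ whenever all $u_i\ge\epsilon$ and $M(u)>M_0$. Then (3.1) has a solution.*

**PROOF:** Let $R$ exceed every $D_i$ on $[\epsilon,M_0]^I$. Replace $D_i(u)$ by $\min\{R,D_i(\tilde u)\}$, where $\tilde u_j=\max\{u_j,\epsilon\}$. Theorem 5.4 of [1] gives an equilibrium whenever path times are positive and continuous and demands are nonnegative, continuous and bounded. So the modified problem has one.

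This equilibrium has $u_i\ge\epsilon$ for all $i$, and its demands satisfy $d\le D(u)$. Proposition 4.1 and the hypothesis force $M(u)\le M_0$. The modification is therefore inactive at $u$. $\square$

The hypothesis holds whenever $D$ is bounded on $\{u: u_i\ge\epsilon\text{ for all }i\}$. The next result shows that it loses nothing for Cobb–Douglas demand.

**THEOREM 4.2:** (Thresholds) *Fix demands (3.2) and $\sigma\in\{0,1,\infty\}$, and let*

$$\gamma=\max_i\big(\beta_i-\min\{\alpha_i,\sigma\}\big).$$

*Every network with delays of class $\sigma$ and growth $q$ has an equilibrium if and only if $\gamma<1/q$. With no restriction on growth, the condition is $\gamma\le0$.*

**PROOF:** For $\epsilon\le u_i\le M$, in each of the three cases,

$$\omega_\sigma(u_i/M)\,u_i^{-\alpha_i}=O\big(M^{-\min\{\alpha_i,\sigma\}}\big).$$

Hence $\Lambda_\sigma(u,D(u))=O(M^\gamma)$. So $G(2\Lambda_\sigma)$ is bounded if $\gamma\le0$, and it is $o(M)$ if $\gamma<1/q$ and the delays have growth $q$. Theorem 4.1 then applies.

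For necessity it suffices to treat growth $q$, since any $\gamma>0$ is at least $1/q$ for some $q$. Suppose $\gamma\ge1/q$, with the maximum attained by pair 1.

*Case 1: $\sigma=\infty$, or $\sigma=1$ and $\alpha_1\le1$.* Send all pairs over one arc with delay $t=1+(v/s_1)^q$, which is both separable and monotone. An equilibrium would have $v\ge s_1t^{\beta_1-\alpha_1}\ge s_1t^{1/q}>v$.

In the remaining cases, pair 1 uses arc 1 and all other pairs use arc 2.

*Case 2: $\sigma=0$.* Take $t_1=1$ and $t_2=1+(v_1/s_1)^q$. An equilibrium would have $v_1=s_1t_2^{\beta_1}>v_1$.

*Case 3: $\sigma=1$ and $\alpha_1>1$.* Here $\beta_1\ge r$, where $r=1+1/q$. Let $\rho(x)=(1+x)^{1/r}$ and

$$t_1(v)=1+\max\{0,\ 1/r-\rho'(v_1)v_2\},\qquad t_2(v)=\max\{\rho(v_1),\ v_2^q\}.$$

Because $\rho'\rho^{1/q}=1/r$, both maxima switch on the strictly concave curve $v_2=\rho(v_1)^{1/q}$. Below and above this curve the Jacobian of $t$ is, respectively,

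$$\begin{pmatrix}-\rho''(v_1)v_2&-\rho'(v_1)\\ \rho'(v_1)&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\0&qv_2^{q-1}\end{pmatrix}.$$

Both have positive semidefinite symmetric parts, and a segment meets the curve at most twice. So $t$ is monotone. It has growth $q$, and $1\le t_1\le2$. Now use the delays $t(v/c)$ with $c=s_12^{-\alpha_1}$. An equilibrium would have $v_1\ge c\,\rho(v_1/c)^r=c+v_1$. $\square$

## 5. Equivalent Complementarity Problem

In [1], a traffic problem is converted into a complementarity problem. Here we go in the other direction. All that we need from the demand law is a way to make traffic on one link outgrow the link's ability to carry it.

Picture $K$ identical arcs in series, with total time $\tau$. The first pair of a market spends a fixed time $c$ and then needs any one of these arcs. The other pairs traverse all of them, as a bus might cross $K$ parallel avenues. The market's travel times are then $\hat u(\tau)=(c+\tau/K,\tau,\dots,\tau)$. The load that it puts on each arc is

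$$\psi(\tau)=\frac{s_1}{K}\varphi_1(\hat u(\tau))+\sum_{i\ge2}s_i\varphi_i(\hat u(\tau)).$$

We compare this load with the inverse of a BPR function,

$$S(\tau)=\Big(\frac{\tau-\tau_1}{\tau_0-\tau_1}\Big)^{1/q}.$$

**DEFINITION 5.1:** The law $\varphi$ is *explosive* for $q$ if, after renumbering its pairs, there are an integer $K\ge1$ and rationals $c\ge0$, $s_i>0$ and $0<\tau_1<\tau_0$ such that:

(a) $\psi(\tau_0)=1$, and $\psi(\tau)>S(\tau)$ for all $\tau>\tau_0$.

(b) $\psi$ is $C^3$ near $\tau_0$, the numbers $\psi'(\tau_0)$ and $\psi''(\tau_0)$ are rational, and $\psi'(\tau_0)>S'(\tau_0)$. If $q=1$, also $\psi''(\tau_0)\ne0$.

(c) $1/\varphi_1(x,1,\dots,1)$ is bounded by a polynomial in $x$ for $x\ge1$.

**PROPOSITION 5.1:** *The following laws are explosive.*

*(i) Any Cobb–Douglas law with unit scale constants and rational elasticities, if $\alpha_i>0$ and $\beta_i-\alpha_i\ge1/q$ for some $i$.*

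*(ii) For $q\ge2$, the two-mode linear law*

$$\varphi_i(u)=\max\{d_0,\ d_1-\alpha u_i+\beta u_j\},\qquad\{i,j\}=\{1,2\},\tag{5.1}$$

*with rational $d_0,d_1>0$ and $\alpha>\beta>0$.*

**PROOF:** Condition (c) is clear in both cases.

(i) Let the given pair be pair 1. Take $K=\tau_0=1$, $\tau_1<\min\{1/2,\alpha_1/4\}$ and $c=2^m-1$, where $m$ is a large multiple of the denominators of the elasticities. The functions $\psi_i=\varphi_i\circ\hat u$ then have rational values and derivatives at $1$. Since $\psi_1=\tau^{\beta_1}(\tau+c)^{-\alpha_1}$, for $\tau\ge1$ we have

$$\Big(\log\frac{\psi_1}{S}\Big)'\ge\frac{\alpha_1c}{\tau(\tau+c)}-\frac{\tau_1}{q\tau(\tau-\tau_1)}\ge\frac{\alpha_1/2-2\tau_1}{\tau^2}>0.$$

If $q=1$, then $\beta_1>1$, and $\psi_1''(1)/\psi_1(1)$ tends to $\beta_1(\beta_1-1)>0$ as $m$ grows.

Take $s_1=1$ and the other $s_i$ small. Then $(\psi/S)'>0$ on $[1,2]$, and $\psi/S\ge\psi_1(2)/S(2)>\psi(1)$ on $[2,\infty)$. Also $\psi''(1)>0$ if $q=1$. Dividing all $s_i$ by $\psi(1)$ gives (a) and (b).

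(ii) Take $c=0$ and $K>\alpha/\beta$. For large $\tau$, the second demand equals $d_0$ and $\psi$ is affine with positive slope. Choose $\tau_0$ inside this range with $\tau\psi'/\psi>2/3$ for all $\tau\ge\tau_0$, and scale the $s_i$ so that $\psi(\tau_0)=1$. With $\tau_1=\tau_0/4$, we have $\tau S'/S\le4/(3q)\le2/3$ for $\tau\ge\tau_0$. This gives (a) and (b). $\square$

For $\delta>0$, let $Y=[0,\delta]\times[-\delta,\delta]^{n-1}$. The complementarity problem of a map $F:Y\to\mathbb R^n$ asks for $y\in Y$ such that, for all $j$,

$$F_j(y)>0\ \Rightarrow\ y_j\text{ is at its lower bound},\qquad F_j(y)<0\ \Rightarrow\ y_j=\delta.\tag{5.2}$$

Call a rational polynomial $\Phi(y)$ a *pairwise cubic* if it has degree at most three and each monomial contains at most two variables. Two variables are *adjacent* if they share a monomial. For each variable, add the absolute coefficients of the monomials containing it, and let $\|\Phi\|$ be one plus the largest of these sums.

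**PROPOSITION 5.2:** *Let $\varphi$ be explosive for $q$. There are constants $C,\delta_0>0$ with the following property. From a pairwise cubic $\Phi$ and a rational $\delta\in(0,\delta_0]$, one can construct in polynomial time an acyclic instance of $\mathrm{EXIST}(\varphi,q)$ that has an equilibrium if and only if (5.2) has a solution with $y_1=0$. Here $F$ is a continuous map, determined by the construction, that satisfies*

$$|F_j(y)-\partial_j\Phi(y)|\le C\|\Phi\|\max\{|y_l|^3:\ l=j\text{ or }y_l\text{ is adjacent to }y_j\}.\tag{5.3}$$

**PROOF:** A *link* is a single congestible arc or a chain of $K$ such arcs as above. Each link has a reference time, and its *deviation* is its time minus that reference. Congestible arcs have distinct end nodes and are joined, also within a chain, by *connectors* of zero delay. Every O-D pair has its own origin, with no incoming arcs, and its own destination, with no outgoing arcs.

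*Step 1: Guards.* Take a route through one or more links, with time $T$, and a rational $\theta>0$. A *guard* is a market whose first pair has two options: an arc of time $1$ followed by the route, or a private bypass of time $1+\theta$. Its other pairs have isolated arcs of time $1$.

The first pair's travel time lies in $[1,1+\theta]$. By (c), a scale constant of polynomial length makes its demand so large that this demand alone would raise the time of the first link above $\theta$. If $T<\theta$, all of the demand would take the route, a contradiction. So at equilibrium the guard's flow $f$ on the route satisfies

$$T\ge\theta,\qquad f\ge0,\qquad f\,(T-\theta)=0.\tag{5.4}$$

Conversely, if the flows on the route satisfy (5.4), then $f$ is less than the guard's demand. Sending the remainder on the bypass puts the guard in equilibrium. Thus a guard imposes exactly (5.4).

*Step 2: Elements.* An *element* is a link crossed by one guard. We use three types, each with a characteristic function $\chi$.

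The two *passive* types are single arcs with delays $1+\kappa v^q$ and reference times $1+\kappa$, for $\kappa=1,2$. For these, $\chi(x)=(1+x/\kappa)^{1/q}$.

The *active* type is the chain of Definition 5.1 together with its market. Its reference time is $\tau_0$, and its total delay at a common arc flow $v$ is $\tau_1+(\tau_0-\tau_1)(v/V_0)^q$. Here $V_0>1$ is a rational with $V_0S'(\tau_0)<\psi'(\tau_0)$. At equilibrium the $K$ arcs do carry equal flows, because pair 1 uses only the quickest of them and all other traffic crosses them all. Put

$$\chi(x)=V_0S(\tau_0+x)-\psi(\tau_0+x),$$

so that $\chi(0)>0>\chi'(0)$.

Fix a rational $\bar x\in(0,1)$ such that all three functions $\chi$ are positive and $C^3$ on $[-\bar x,\bar x]$, and let $\delta_0=\bar x/3$. Give each pair $i$ of an active element a private bypass of time $\hat u_i(\tau_0+\bar x)$.

An element of *size* $s>0$ is obtained by multiplying its capacities and its market's demands by $s$. At equilibrium, its deviation $x$ and guard flow $f$ satisfy

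$$f=s\chi(x)\ \text{ if }|x|<\bar x,\qquad f>0\ \text{ if }x\ge-\bar x,\qquad f\le C_0s\ \text{ if }x\le\bar x,\tag{5.5}$$

for a constant $C_0$. To check the middle assertion for an active element, note that its market contributes at most $s\psi(\tau_0+\bar x)$ to each arc when $x=\bar x$, and nothing when $x>\bar x$.

*Step 3: Choosing the elements.* Consider the six functions $\chi(x)$ and $-\chi(-x)$. Their derivatives of orders $0,1,2$ at zero form the rational vectors

$$(\chi(0),\chi'(0),\chi''(0))\qquad\text{and}\qquad(-\chi(0),\chi'(0),-\chi''(0)).$$

These vectors positively span $\mathbb R^3$. Indeed, the two vectors of a passive type add to a positive multiple of $(0,1,0)$, and those of the active type add to a negative multiple. The cone therefore also contains $\pm(\chi(0),0,\chi''(0))$ for every type. For $q>1$, the two passive types give independent vectors of this form. For $q=1$, a passive type and the active type do, by (b).

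Hence each of $\pm1,\pm x,\pm x^2$ equals a fixed nonnegative rational combination of the six functions, up to $O(|x|^3)$.

Next, use the identities

$$4y_jy_l=(y_j+y_l)^2-(y_j-y_l)^2,\qquad 6y_j^2y_l=(y_j+y_l)^3-(y_j-y_l)^3-2y_l^3$$

to write each nonconstant monomial of $\Phi-\sum_jy_j^2$ in terms of powers of linear forms in its own variables. Approximate the derivative of each power by the combinations just found. This yields elements $b$ with sizes $s_b$, functions $\chi_b$ and linear forms $\ell_b(y)=\sum_j\ell_{bj}y_j$. Each form has one or two nonzero coefficients, equal to $\pm1$. The expression

$$2y_j+\sum_b\ell_{bj}\,s_b\chi_b(\ell_b(y))$$

differs from $\partial_j\Phi$ by an error of the form (5.3).

*Step 4: The network.* Let $V$ be an integer exceeding $2q+2C_0(1+\sum_bs_b)$. For each $j$, create two *register* arcs $j^+$ and $j^-$, with delay $1+(V/q)(v/V)^q$ and reference time $1+V/q$. A register arc with deviation $x$ carries the flow $H(x)=V(1+qx/V)^{1/q}$.

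Write $x_j^+$ and $x_j^-$ for the two deviations. Add three guards for each $j$, imposing

$$x_j^+\ge\text{the lower bound of }y_j,\qquad x_j^-\ge-\delta,\qquad x_j^++x_j^-\ge0.$$

Call their flows $f_j^+$, $f_j^-$ and $f_j^0$.

The guard of element $b$ crosses $b$ and then one register arc for each variable in $\ell_b$. It uses $j^-$ if $\ell_{bj}=1$, and $j^+$ if $\ell_{bj}=-1$. It requires the deviations on its route to have a nonnegative sum.

Finally, add a *fuse*. This is an active element of size 1 with the form $y_1$, except that $V_0$ is replaced by $1$ and its market has no bypasses. It satisfies the last assertion of (5.5). Sums over $b$ exclude the fuse.

Order the register arcs linearly and let every guard visit them in that order, with at most one connector between any two. The network is acyclic. An element can be entered only by its own guard and market, and it has a single connector to the registers. So any path that we have not described either uses several arcs of a chain in place of one, or passes additional register arcs. It is strictly longer than a described path and plays no role.

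Define

$$F_j(y)=H(y_j)-H(-y_j)+\sum_b\ell_{bj}\,s_b\chi_b(\ell_b(y)).$$

Since $H(x)-H(-x)=2x+O(|x|^3)$ uniformly in $V\ge2q$, the bound (5.3) holds.

*Step 5: An equilibrium gives a solution.* All register deviations are at least $-\delta$. If the guard of an element or of the fuse has positive flow, then its constraint is tight, so the deviation of that link is at most $2\delta$. By (5.5), these guards together carry less than $V/2$.

Suppose that $x_j^++x_j^->0$. Then $f_j^0=0$, and one of the two arcs has positive deviation. That arc's own guard is idle, yet the arc carries more than $V$. This is impossible. Hence $y_j=x_j^+=-x_j^-$ defines a point of $Y$.

The guard of $b$ now gives $x_b\ge\ell_b(y)\ge-2\delta$. By (5.5) its flow $f_b$ is positive. So $x_b=\ell_b(y)$ and $f_b=s_b\chi_b(\ell_b(y))$.

The fuse has time $\tau\ge\tau_0+y_1\ge\tau_0$, and its guard's flow is $S(\tau)-\psi(\tau)\ge0$. By (a), $\tau=\tau_0$. Therefore $y_1=0$ and this flow is zero.

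The flow balances on the registers read

$$H(y_j)=f_j^0+f_j^++\sum_{b:\,\ell_{bj}=-1}f_b,\qquad H(-y_j)=f_j^0+f_j^-+\sum_{b:\,\ell_{bj}=1}f_b.\tag{5.6}$$

Subtracting gives $F_j(y)=f_j^+-f_j^-$, and (5.2) follows from (5.4).

*Step 6: A solution gives an equilibrium.* Let $y$ solve (5.2) with $y_1=0$. Set

$$x_j^\pm=\pm y_j,\qquad x_b=\ell_b(y),\qquad f_b=s_b\chi_b(x_b),\qquad f_j^\pm=\max\{0,\pm F_j(y)\}.$$

Give the fuse time $\tau_0$ and guard flow zero. Let the markets of the active elements and of the fuse use their chains.

The two equations (5.6) give the same value of $f_j^0$. This value is nonnegative, because one of $f_j^\pm$ is zero and $H(\pm y_j)\ge V/2\ge\sum_bf_b$. Every link now carries the flow that produces its assigned time, and every guard satisfies (5.4). So we have an equilibrium. $\square$

## 6. Complexity

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. It contains NP. We use two known results.

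**THEOREM 6.1:** (Schaefer [14]) *It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the unit ball.*

**THEOREM 6.2:** (Basu, Pollack and Roy [5]) *Let $X\subseteq\mathbb R^\nu$ be defined by an existential formula of length $s$ in integer polynomials of degree at most four. Then $X$ is a Boolean combination of sign conditions on nonzero integer polynomials whose degrees and coefficient lengths are less than $\Delta=2^{\mathrm{poly}(s)}$.*

By Cauchy's root bound, Theorem 6.2 has two consequences. Both remain true if $\Delta$ is increased.

(A) If $\nu=1$, every nonzero boundary point of $X$ has absolute value between $2^{-\Delta}$ and $2^\Delta$.

(B) If $X$ has empty interior and $\eta=2^{-\Delta}$, then $(\eta^\Delta,\eta^{\Delta^2},\dots,\eta^{\Delta^\nu})\notin X$.

For (B), note that each point of $X$ is a zero of one of the polynomials. The substitution turns each polynomial into a nonzero polynomial in $\eta$ with the same coefficients, and $\eta$ is too small to be a root.

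The errors in (5.3) could destroy a degenerate solution of a system of equations. We therefore first show that solvability stays hard when a nondegenerate solution is promised. Norms of vectors below are Euclidean.

**PROPOSITION 6.1:** *Consider an integer $R\ge1$ and a square system $Q(1,x)=0$ with integer coefficients, in which each $Q_l(e,x)$ has the form $\sum_jc_jx_j$ or $c_0e^2+\sum_jc_jx_j^2$. It is $\exists\mathbb R$-hard to distinguish between the following cases.*

*(Yes) There is a solution $x^*$ with $\|x^*\|\le R$ and nonsingular Jacobian.*

*(No) There is no real solution.*

**PROOF:** Take an instance of Theorem 6.1. Add a slack variable and the equation $\|w\|^2=1$, where $w\in\mathbb R^\nu$ lists all the variables. Let $p(w)$ be the sum of the squares of the polynomials. Then $p\ge(\|w\|^2-1)^2$, and the instance is solvable exactly when $\min p=0$.

By Sard's theorem, the critical values of the map $\nabla p$ form a set with empty interior. Choose a power of two $\Delta=2^{\mathrm{poly}}$, and put $\eta=2^{-\Delta}$ and $g=(\eta^\Delta,\dots,\eta^{\Delta^\nu})$. By (A) and (B), we can take $\Delta$ so large that $g$ is a regular value of $\nabla p$, that $3\|g\|<\eta$, and that $\min p$ exceeds $\eta$ if it is positive. Consider the square system

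$$\nabla p(w)=g,\qquad\zeta^2=\eta-p(w).\tag{6.1}$$

If $\min p>0$, it has no solution. If $\min p=0$, let $w^*$ minimize $p(w)-g\cdot w$. Comparison with a zero of $p$ gives $p(w^*)\le\|g\|(\|w^*\|+1)$. Hence $\|w^*\|\le2$ and $p(w^*)<\eta$. So (6.1) has a solution with $\zeta>0$. Its Jacobian is block triangular, with the nonsingular blocks $\nabla^2p(w^*)$ and $2\zeta$.

It remains to reach the required form. Introduce an unknown $x_1$, standing for the constant $1$, and the equation $x_1^2-e^2=0$. Both sides of (6.1) can be computed from $x_1,w,\zeta$ by polynomially many rational linear combinations and squarings, with $\eta$ and $g$ obtained by repeatedly squaring $x_1/2$. Introduce an unknown for the result of each step. Express a step $x_j=x_i^2$, with one more unknown $x_l$, by

$$x_l-x_j-x_1=0,\qquad x_l^2-x_j^2-x_1^2-2x_i^2=0.$$

The equations (6.1) themselves become linear. Finally, clear denominators.

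At $e=1$, the solutions with $x_1=1$ correspond to those of (6.1), and all other solutions are their negatives. The displayed pair of equations has Jacobian determinant $-2x_1\ne0$ in $(x_j,x_l)$. So the new unknowns can be eliminated in turn, and nonsingularity is preserved. At the solution found above, all unknowns are bounded by $2^{\mathrm{poly}}$, which supplies $R$. $\square$

We now encode $Q$ in a pairwise cubic with three parts. The first generates a very small positive number $e$. The second uses Lagrange multipliers to impose $Q(e,x)=0$. The third works with the fuse to exclude every point at which the unknowns are much larger than $e$.

**THEOREM 6.3:** (Hardness) *If $\varphi$ is explosive for $q$, then $\mathrm{EXIST}(\varphi,q)$ is $\exists\mathbb R$-hard, even on acyclic networks.*

**PROOF:** Take $Q$ and $R$ from Proposition 6.1. Let $d_l\in\{1,2\}$ be the degree of $Q_l$, and let $B=(R+1)^2+2$. Use the variables $y=(z,e_1,\dots,e_N,x,\lambda)$, with $y_1=z$. Write $e=e_N$, and let $e_0$ denote the constant $\delta$. Apply Proposition 5.2 to the pairwise cubic

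$$\Phi=\sum_{j=1}^N\Big(\tfrac12e_j^2-e_je_{j-1}^2\Big)+\sum_l\lambda_lQ_l(e,x)+z\big(Be^2-\|x\|^2-\|\lambda\|^2\big).$$

*Choice of $\delta$ and $N$.* The quantity $\|\Phi\|$ is bounded independently of $N$ and of $\delta\le1$. Let $m$ be the largest absolute value of a component of $(x,\lambda)$, and put $e_{N+1}=m$. By (5.3), there is an integer $L$ of polynomial length, independent of $N$ and $\delta$, for which the following estimates hold on $Y$ when $z=0$. Each of

$$\|F_\lambda-Q(e,x)\|,\qquad\|F_x-\nabla_xQ(e,x)^T\lambda\|,\qquad\big|F_z-Be^2+\|x\|^2+\|\lambda\|^2\big|\tag{6.2}$$

is at most $L\max\{m,|e|\}^3$, and for $1\le j\le N$,

$$|F_{e_j}-e_j+e_{j-1}^2|\le L\delta\,(e_{j-1}^2+|e_j|)+L|e_{j+1}|^3.$$

Enlarge $L$ so that it exceeds $2B+1$, $1/\delta_0$ and the norm of the second derivative of $Q$. Set $\delta=L^{-3}$. The last estimate then gives

$$|e_{j+1}|\le L|e_j|\quad\Longrightarrow\quad|F_{e_j}-e_j+e_{j-1}^2|\le\tfrac1{10}\big(e_{j-1}^2+|e_j|\big).\tag{6.3}$$

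By (A), there is a bound $\Gamma=2^{2^{\mathrm{poly}}}$ with two properties:

- In the No case, $\|Q(1,x)\|\ge1/\Gamma$ whenever all $|x_j|\le L$.
- In the Yes case, the Jacobian $J$ at $x^*$ satisfies $\|J^{-1}\|\le\Gamma$.

For the first, apply (A) to the range of $\|Q(1,x)\|^2$ on the cube. For the second, apply it to the finite set of squared Frobenius norms of inverse Jacobians at nonsingular solutions. Choose $N$, of polynomial size, so that

$$L^4\,2^{-2^N}\le\frac1{4\Gamma^2L}.\tag{6.4}$$

We show that (5.2) has a solution with $z=0$ exactly in the Yes case.

*A solution excludes the No case.* At a solution with $z=0$ we have $F_z\ge0$. By (6.2), $m^2\le Be^2+L\delta(m^2+e^2)$, and so $m\le L|e|$. Thus (6.3) applies for $j=N$.

Whenever (6.3) applies, $F_{e_j}$ would be positive if $e_j=\delta$ and negative if $e_j=-\delta$. Both contradict (5.2). Hence $F_{e_j}=0$, which yields

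$$\tfrac12e_{j-1}^2\le e_j\le2e_{j-1}^2\le|e_{j-1}|.$$

So (6.3) applies for $j-1$ as well, and by downward induction these inequalities hold for all $j$. Since $e_0=\delta$, they imply $0<e\le2^{-2^N}$ and $m\le2L\delta^2<\delta$.

In particular $\lambda$ is interior, so $F_\lambda=0$. By (6.2), homogeneity and (6.4),

$$\|Q(1,x/e)\|\le L^4e<1/\Gamma.$$

All components of $x/e$ are at most $L$ in absolute value, so this excludes the No case.

*The Yes case gives a solution.* Let $r=1/(2\Gamma L)$. For $\rho\in[\frac12,2]^N$ and vectors $\xi,\mu$ of norm at most $r$, put

$$z=0,\qquad e_j=\rho_je_{j-1}^2,\qquad x=e\,(x^*+\xi),\qquad\lambda_l=e^{3-d_l}\mu_l.$$

This point lies in $Y$, with $0<e\le2^{-2^N}$ and $m\le Le$, and (6.3) applies for all $j$. Define the rescaled residuals

$$U_j=F_{e_j}/e_{j-1}^2,\qquad W_l=F_{\lambda_l}/e^{d_l},\qquad Z=F_x/e^2.$$

By (6.3), $|U_j-(\rho_j-1)|\le3/10$. By (6.2), Taylor's formula and (6.4), both $\|W-J\xi\|$ and $\|Z-J^T\mu\|$ are at most $Lr^2+L^4e\le r/\Gamma$. Therefore the continuous map

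$$(\rho,\xi,\mu)\mapsto\big(\rho-U,\ \xi-J^{-1}W,\ \mu-J^{-T}Z\big)$$

sends its compact convex domain into itself. Brouwer's theorem gives a fixed point, at which $F_x$, $F_\lambda$ and every $F_{e_j}$ vanish. At that point,

$$F_z\ge e^2\big(B-(R+1)^2-1-L^4e\big)\ge0.$$

So it solves (5.2) with $z=0$. $\square$

Combining this theorem with Section 4 gives a dichotomy for the demand model of [1].

**COROLLARY 6.1:** (Cobb–Douglas demand) *Fix $q\ge1$ and a Cobb–Douglas law $\varphi$ with unit scale constants, rational elasticities and all $\alpha_i>0$. If $\beta_i-\alpha_i<1/q$ for all $i$, then every instance of $\mathrm{EXIST}(\varphi,q)$ has an equilibrium. Otherwise the problem is $\exists\mathbb R$-complete, even on acyclic networks.*

**PROOF:** The first assertion follows from Theorem 4.2 with $\sigma=\infty$. Hardness follows from Proposition 5.1 and Theorem 6.3.

For membership in $\exists\mathbb R$, give each O-D pair its own nonnegative arc flows and node potentials. Require flow conservation. Require the potential difference across each arc to be at most its delay, with equality if the pair uses the arc. Let $u_i>0$ be the potential difference from origin to destination, and express the rational powers in the demands by auxiliary variables. Any flow around a cycle lies on arcs of identically zero delay and can be discarded. This system has polynomial size and is solvable exactly when (3.1) is. $\square$

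For linear demand, hardness does not require a large cross effect. A sufficiently long chain in Definition 5.1 magnifies any positive one.

**COROLLARY 6.2:** (Linear demand) *Fix $q\ge2$ and a law (5.1) with rational $d_0,d_1>0$ and $\alpha>\beta>0$. Then $\mathrm{EXIST}(\varphi,q)$ is $\exists\mathbb R$-complete, even on acyclic networks.*

**PROOF:** Hardness follows from Proposition 5.1 and Theorem 6.3. Membership follows as in Corollary 6.1. $\square$
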